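# The Price of Controllability – Optimal Two-Sided PAC Bounds for Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which outputs can a generative model be steered to from most of its initial prompts, and how many dialogues does it take to find out? Cheng et al. (2026) formalized the first question through the $\alpha$-controllable set and stated a one-sided PAC bound for estimating it. We answer the second question up to absolute constants. Our estimator has, with high probability, no false positives, and it retains every outcome that is controllable with a prescribed margin. Its cost stays bounded as the number of outcomes $N$ grows. We prove a matching lower bound against fully adaptive estimators, in all six parameters of the problem, whenever the reachability threshold $p$ is at most $1/4$. For $\alpha\le 1/2$ and constant relative margins, the optimal number of dialogues at confidence $1-\delta$ is
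$$\Theta\!\left(\frac{\log(K/\delta)\,\log\min\{K,1/\alpha\}}{\alpha p}\right),\qquad K\asymp\min\{N,1/p\}.$$
The second logarithm remains even if each outcome only has to be classified correctly with probability $3/4$. We also show that the earlier bound fails as stated, so a different estimator is needed.

## 1 Introduction

A method for steering a generative model can only succeed on outputs that the model can be made to produce. Cheng et al. (2026) turned this observation into an estimation problem. They call an outcome **reachable** from a prompt if random control inputs produce it with probability at least $p$, and **$\alpha$-controllable** if it is reachable from at least a $1-\alpha$ fraction of prompts. Their main theorem concerns the intersection of several sampled reachable sets, and asserts that its false positives have small measure.

Two questions remain. The empty set also has no false positives, so can an estimator be guaranteed to *keep* the controllable outcomes? And since every sample is a full dialogue with the model, how many samples are needed?

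We make the following contributions.

- **A two-sided guarantee.** We give an estimator that controls both false positives and false negatives under a deterministic sampling budget, even with infinitely many outcomes (Thm. 1).
- **A matching lower bound.** No estimator improves on its number of dialogues, or on its number of prompts, by more than a constant factor (Thm. 2). The main new tool is an information inequality for many outcomes that share a stopping rule (Lem. 5).
- **The value of adaptivity.** We also determine the optimal cost of sampling plans that are fixed in advance.
- **A correction.** A system with two prompts and two outcomes violates the bound of Cheng et al. (Prop. 1). Our estimator satisfies their error criterion (Thm. 1 and Cor. 1).

## 2 Related Work

**Data-driven reachability and controllability.** Devonport and Arcak (2019) give Monte Carlo PAC bounds for reachable sets. Cheng et al. (2026) adapt this approach to generative models and add a second level of sampling, over initial states, to treat controllability. Their estimator and guarantee reappear in the overview of Amo Alonso and Pavone (2026). We know of no earlier lower bound for controllable set estimation.

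**Populations of coins.** Our access model is related to testing collections of distributions (Levi et al., 2013). For a single outcome, each prompt is a coin of unknown bias, as in infinite-armed bandits (Aziz et al., 2018). Gong and Sellke (2023) estimate the level-$a$ quantile of the biases, with slack $\beta$ in the level and $\Delta$ in the value, from $O(a\beta^{-2}\Delta^{-2}\log(1/\beta)\log(1/\delta))$ flips. Applying their plug-in rule to every outcome keeps the factor $\log(1/\beta)$, which we replace by the optimal one.

The closest work is that of Lee and Valiant (2021). When no bias lies within $\Delta$ of $1/2$, they show that estimating a fraction $a$ of positive coins to accuracy $\beta$ takes $\Theta(a\beta^{-2}\Delta^{-2}\log(1/\delta))$ flips. They also prove that non-adaptive plans lose a factor $\log(1/a)$ at constant confidence. One dialogue flips the coins of all outcomes at once, so one might expect their adaptive rate to carry over with only a union bound. Thm. 2 shows that it does not.

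**Borrowed techniques.** Our statistic for one outcome follows Lee and Valiant: filter by a random walk, then correct for the probability of passing the filter. The correction is a randomized antithetic estimator in the style of Blanchet and Glynn (2015). Splitting an adaptive transcript into single-prompt contributions is also due to Lee and Valiant. The last step of our lower bound combines an Assouad-type hypercube with the convexity form of Fano's inequality (Gerchinovitz et al., 2020). What is new is the lower bound for many outcomes, and the outcome-specific depths and budgets that attain it with no separation assumption.

## 3 Problem Formulation

Sec. 3.1 describes how a dialogue process is sampled, and Sec. 3.2 defines what it means to estimate its controllable set. Throughout, $c,C>0$ are absolute constants.

### 3.1 Dialogue as a Two-Level Sampling Problem

We use the setting of Cheng et al. (2026). A *dialogue process* (DP) starts at an initial state $X\sim p_0$, receives random control inputs for a fixed number of turns, and ends with a measurement of the model's generation.

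**Bins.** The measurement lies in a set $\mathcal Y$ of $N\in\{2,3,\dots,\infty\}$ disjoint bins. These are categories, or the cells of a quantization of a continuous attribute.

**Rollouts.** A rollout from state $x$ is an independent dialogue started at $x$. It ends in bin $y$ with probability $q_x(y)$. We assume nothing about $p_0$ or the distributions $q_x$. Every finite family $(q_x)$ arises from a deterministic one-turn DP: take a uniform input on $[0,1]$ and apply the quantile function of $q_x$.

**Estimators.** At each step, an estimator draws a new state from $p_0$ or requests a rollout from any state drawn earlier. It halts almost surely and returns $\hat{\mathcal C}\subseteq\mathcal Y$. As in the algorithm of Cheng et al., it learns about a state only through rollouts. It is *non-adaptive* if its requests depend only on its internal randomness.

### 3.2 Controllable Sets & Two-Sided Guarantees

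**Definition 1** ($\alpha$-controllable set; Cheng et al., 2026). Let $\mu_p(y)=\mathbb P[q_X(y)\ge p]$, extended additively to sets of bins. Then
$$\mathcal C_p^\alpha=\{y:\mu_p(y)\ge1-\alpha\}.$$

Write $a=\min\{\alpha,1-\alpha\}$, and fix margins $\beta\in(0,a]$ and $\eta\in(0,1]$.

**Definition 2** (Correct estimator). A bin is *misclassified* if it lies in $\hat{\mathcal C}\setminus\mathcal C_p^\alpha$ or in $\mathcal C^{\alpha-\beta}_{(1+\eta)p}\setminus\hat{\mathcal C}$. An estimator is *$\delta$-correct* if, for every DP on $\mathcal Y$,
$$\mathbb P\left(\mathcal C^{\alpha-\beta}_{(1+\eta)p}\subseteq\hat{\mathcal C}\subseteq\mathcal C_p^\alpha\right)\ge1-\delta. \tag{3.1}$$
It is *binwise $\delta$-correct* if, for every DP, each bin is misclassified with probability at most $\delta$.

The margins affect only the left inclusion. Thus (3.1) gives $\mu_p(\hat{\mathcal C}\setminus\mathcal C_p^\alpha)=0$ for the exact set of Def. 1. Our bounds are expressed through
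$$K=\min\Big\{N,\frac1{(1-\alpha)p}\Big\},\qquad D=\min\Big\{N,\frac1p,\frac1a\Big\},\qquad \Lambda=1+\log D .$$

## 4 Monte Carlo Reachability as a First Step

We first show that sampled reachable sets cannot simply be intersected. We then use them to shortlist bins.

### 4.1 Intersection Does Not Control False Positives

Cheng et al. draw $k$ states and take $m$ rollouts from each, where
$$m\ge\max\Big\{N,\frac{\log(\delta_R/N)}{\log(1-p)}\Big\},\qquad k\ge\frac{\log(\epsilon\delta_C)}{\log(1-\alpha)}. \tag{4.1}$$
Let $\hat{\mathcal C}_\cap$ be the set of bins observed from all $k$ states. Their Theorem 2 asserts that $\mu_p(\hat{\mathcal C}_\cap\setminus\mathcal C_p^\alpha)<\epsilon$ with probability at least $(1-\delta_C)(1-\delta_R)^k$.

**Proposition 1.** *Let $\alpha<1/2$ and $p,\delta_R\in(0,1)$. There is a DP with two states and two bins such that, for all $m,k$ satisfying (4.1),*
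$$\mathbb P\big(\mu_p(\hat{\mathcal C}_\cap\setminus\mathcal C_p^\alpha)\ge1/2\big)\ge(1-\delta_R)^k .$$

*Proof.* The smallest admissible $m$ satisfies $(1-p)^m\le\delta_R/2$. Hence some $p'<p$ satisfies $(1-p')^m\le\delta_R$ for every admissible $m$. Let two equally likely states give a bin $y$ the masses $p$ and $p'$. Then $\mu_p(y)=1/2$, so $y\notin\mathcal C_p^\alpha$. Each sampled state independently produces $y$ with probability at least $1-\delta_R$. ∎

The assertion therefore fails whenever $\alpha<1/2$, $\epsilon\le1/2$ and the stated confidence exceeds $1/2$. Normalizing $\mu_p$ only changes the error from $1/2$ to at least $1/3$. The original proof conditions on each sampled set *containing* the true reachable set, but excluding false positives requires the opposite inclusion.

Intersection also has false negatives. A bin with mass $1$ on a $1-\alpha/2$ fraction of states, and mass $0$ elsewhere, survives with probability $(1-\alpha/2)^k$.

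### 4.2 Small Reachable Samples Suffice for Screening

Fix an integer $r\ge1$. Draw $k_0=\lceil16r/(1-\alpha)\rceil$ states and take $m_0=\lceil1/p\rceil$ rollouts from each. Let $w_y$ be the fraction of these states from which $y$ was observed, and set
$$S=\{y:w_y\ge(1-\alpha)/4\},\qquad M=\min\{N,m_0\}\ge2.$$
Call $y$ *undercounted* if $\mathbb Ew_y\ge(1-\alpha)/2$ and $w_y<\mathbb Ew_y/2$. The next lemma is a two-level version of the usual shortlisting of heavy hitters.

**Lemma 1** (Screening).

1. *Always, $\sum_yw_y\le M$ and $|S|\le8K$.*
2. *A given bin is undercounted with probability at most $e^{-r}$. Some bin is undercounted with probability at most $4Ke^{-r}$.*
3. *Suppose $y$ is not undercounted. If $y\in\mathcal C_p^\alpha$, then $y\in S$. If $y\in S$, then $\mathbb E\min\{1,q_X(y)/p\}\le4w_y$.*

*Proof in App. A.*

## 5 Monte Carlo Controllability at the Optimal Rate

It remains to classify the bins of $S$. We state the guarantee first and then give the algorithm.

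> **Theorem 1 (Sample complexity bound, two-sided controllability).** Let $\alpha,p\in(0,1)$, $\beta\in(0,a]$, $\eta\in(0,1]$ and $\delta\in(0,1/4]$. Alg. 1 with $r=\lceil8\log(12K/\delta)\rceil$ is $\delta$-correct. On every run, its numbers of states $k$ and rollouts $n$ satisfy
> $$k\le C\,\frac a{\beta^2}\log\frac K\delta,\qquad n\le C\,\frac{a\,\Lambda}{\beta^2\eta^2p}\log\frac K\delta . \tag{5.1}$$
> With $r=\lceil8\log(2/\delta)\rceil$ it is binwise $\delta$-correct, and (5.1) holds with $\log(1/\delta)$ in place of $\log(K/\delta)$. Both guarantees can be attained non-adaptively with $1+\log(1/a)$ in place of $\Lambda$. Proof in App. B.

If a small proportion of errors is acceptable, the factor $\log K$ can be dropped.

**Corollary 1.** *Let $\alpha\le1/2$, $\beta=\alpha/2$, $\eta=1$, $\epsilon\in(0,1)$ and $\delta\le1/4$. There is an estimator using $O(\alpha^{-1}\log\frac1{\epsilon\delta})$ states and $O(\frac{\Lambda}{\alpha p}\log\frac1{\epsilon\delta})$ rollouts with the following property. For every DP and every probability measure $\nu$ on $\mathcal Y$, the misclassified bins have $\nu$-measure below $\epsilon$ with probability at least $1-\delta$.*

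*Proof.* Use the binwise $\epsilon\delta$-correct estimator and apply Markov's inequality. ∎

Taking $\nu\propto\mu_p$ gives a two-sided form of the normalized criterion of Cheng et al., with the same order of states as (4.1). For $p\le1/2$, the rollouts per state fall from order $\max\{N,p^{-1}\log(Nk/\delta)\}$ to order $p^{-1}\log\min\{N,1/p,1/\alpha\}$.

### 5.1 Monte Carlo Sampling Algorithm with Shared Rollouts

**Flags.** A *block* consists of $b=\lceil128/(\eta^2p)\rceil$ rollouts from one state. A bin is *frequent* in the block if it occurs at least $(1+\eta/2)pb$ times. Each block gives every bin a binary flag. If $\alpha\le1/2$, the flag is $1$ when the bin is not frequent. If $\alpha>1/2$, the flag is $1$ when the bin is frequent. Set $a_-=a-\beta$ in the first case and $a_-=a$ in the second.

**Gates.** At a given state, the gate of $y\in S$ reads the flags of $y$ from successive blocks. It closes as soon as the zeros outnumber the ones, and it reads at most
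$$L_y=\lceil\log_2(8w_y/a)\rceil\ge1$$
flags. Let $T_y$ be the number of flags read. Set $G_y=0$ if the gate closes and $G_y=1$ otherwise. All gates at a state read the same sequence of blocks.

**Corrections.** Let $g_\ell(\theta)$ be the probability that zeros never outnumber ones during $\ell$ independent $\mathrm{Bernoulli}(\theta)$ flags. Fix a $C^2$ function $\psi:[0,1]\to[0,1]$ equal to $0$ on $[0,3/4]$ and to $1$ on $[15/16,1]$. Let $f_L=\psi/g_L$ on $[3/4,1]$ and $f_L=0$ elsewhere.

At each state, draw $J\ge1$ with $\mathbb P(J=j)=2\cdot3^{-j}$, so that $\mathbb E2^J=4$. Take $2^J$ further blocks, again shared by all bins. For bin $y$, let $F$ be the first of these flags, and let $\theta',\theta''$ be the means of their two halves. With $f=f_{L_y}$, define
$$H_y=f(F)+\frac{3^J}2\left[f\Big(\frac{\theta'+\theta''}2\Big)-\frac{f(\theta')+f(\theta'')}2\right].$$
Lem. 2 provides an absolute constant $A\ge1$ that bounds the second moment of $H_y$.

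> **Algorithm 1: Two-sided controllable set estimation**
>
> 1. Compute $S$ and $(w_y)$ as in Sec. 4.2. Set $k_1=\lceil4608Aa/\beta^2\rceil$ and $\ell_0=\lceil\log_2M\rceil$.
> 2. Run $r$ independent rounds, each on fresh states $i=1,\dots,k_1$. A bin $y\in S$ *passes* a round if all of the following hold:
>    - (a) $\sum_i2^{J_i}\le64k_1$;
>    - (b) $\sum_i(T_{iy}-\ell_0)_+\le2560\,k_1w_y/M$;
>    - (c) $\sum_iG_{iy}\le144\,ak_1$;
>    - (d) $k_1^{-1}\sum_iG_{iy}H_{iy}\le a_-+\beta/2$.
> 3. Within a round, check (a) before taking any rollouts, and end the round if it fails. Generate a gate block only when some gate reads it. If a further read would violate (b) for $y$, then $y$ fails the round and makes no more reads in it.
> 4. Let $S'$ be the bins that pass more than $r/2$ rounds. Return $S'$ if $\alpha\le1/2$, and $S\setminus S'$ otherwise.

Test (d) makes the decision, and test (c) catches bins for which (d) has too much variance. Test (b) gives each bin a budget proportional to $w_y$, so the total cost is controlled by $\sum_yw_y\le M$ however large $S$ is.

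## 6 Fundamental Limits of Controllable Set Estimation

Every factor in Thm. 1 is necessary, even for estimators whose cost is only bounded in expectation.

> **Theorem 2 (Matching lower bound).** Let $N\ge2$, $\alpha\in(0,1)$, $p\in(0,1/4]$, $\beta\in(0,a]$, $\eta\in(0,1]$ and $\delta\in(0,1/4]$. Every $\delta$-correct estimator satisfies
> $$\sup_{\rm DP}\mathbb Ek\ge c\,\frac a{\beta^2}\log\frac K\delta,\qquad \sup_{\rm DP}\mathbb En\ge c\,\frac{a\,\Lambda}{\beta^2\eta^2p}\log\frac K\delta .$$
> For binwise $\delta$-correct estimators, the same holds with $\log(1/\delta)$ in place of $\log(K/\delta)$. For non-adaptive estimators, both statements hold with $1+\log(1/a)$ in place of $\Lambda$. Proof in App. C.

**Both margins are needed.** An estimator that is correct with $\beta=0$ or $\eta=0$ is also correct for every positive value of that margin. By Thm. 2, its worst-case expected cost is infinite.

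**Many bins remove the benefit of adaptivity.** For one bin, an estimator can leave a state as soon as it looks ordinary. With many bins, it cannot know early which of them is exceptional at that state. By Thms. 1 and 2, adaptivity saves a factor of exact order $\log(1/a)/\log D$. This is constant once $\min\{N,1/p\}$ exceeds a fixed positive power of $1/a$.

> **Example 6.1.** Let $\alpha=p=1/N\le1/4$, $\beta=\alpha/2$, $\eta=1$ and $\delta=1/4$. One named bin can be classified with $O(N^2)$ rollouts, by merging the other bins. Classifying all bins, each with error probability $1/4$, takes $\Theta(N^2\log N)$. Getting all of them right simultaneously takes $\Theta(N^2\log^2N)$.

## 7 Limitations and Conclusion

**Limitations.** Our constants are large and unoptimized, and we report no experiments. The lower bound is a worst-case statement for $p\le1/4$. It concerns the access model of Sec. 3.1, in which states are opaque and control inputs follow a fixed distribution. Prop. 1 concerns the guarantee of Cheng et al. and does not show that their empirical conclusions are wrong.

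**Conclusion.** The $\alpha$-controllable set of a black-box generative model can be estimated with two-sided guarantees, and Thms. 1 and 2 determine the cost up to absolute constants. One algorithm is optimal in both prompts and dialogues. Sharp constants, and the effect of letting the estimator choose the control inputs, remain open.

# Appendix

App. A proves the screening lemma. App. B analyzes Alg. 1. App. C constructs the hard instances, proves the information inequality, and deduces Thm. 2.

## A Reachability: Lemma 1

Each state contributes at most $M\le2/p$ observed bins, so $\sum_yw_y\le M$. Hence $|S|\le\min\{N,4M/(1-\alpha)\}\le8K$. This proves part 1.

Put $\pi_y=\mathbb Ew_y$. Since $\sum_y\pi_y\le M$, at most $4K$ bins have $\pi_y\ge(1-\alpha)/2$. For each of them, the Chernoff bound gives $\mathbb P(w_y<\pi_y/2)\le e^{-k_0\pi_y/8}\le e^{-r}$. This proves part 2.

For part 3, the inequality $1-(1-q)^{m_0}\ge1-e^{-q/p}\ge\frac12\min\{1,q/p\}$ gives
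$$\pi_y\ge\tfrac12\,\mathbb E\min\{1,q_X(y)/p\}\ge\tfrac12\mu_p(y).$$
Let $y$ not be undercounted. If $y\in\mathcal C_p^\alpha$, then $\pi_y\ge(1-\alpha)/2$, so $w_y\ge(1-\alpha)/4$. If $y\in S$, then $w_y\ge\pi_y/2$: this holds by assumption when $\pi_y\ge(1-\alpha)/2$, and by the definition of $S$ otherwise. The display then gives the last claim. ∎

## B Controllability: Theorem 1

### B.1 Reduction to flags

Let $\theta_x(y)$ be the probability that a block from $x$ gives $y$ the flag $1$. If $q_x(y)<p$, Chebyshev's inequality shows that $y$ is frequent with probability at most $4/(\eta^2pb)\le1/16$. If $q_x(y)\ge(1+\eta)p$, monotonicity and Chebyshev's inequality at $(1+\eta)p$ show that $y$ is not frequent with probability at most $8/(\eta^2pb)\le1/16$.

Call $y$ *sparse* if $\mathbb P(\theta_X(y)>1/16)\le a_-$, and *dense* if $\mathbb P(\theta_X(y)\ge15/16)\ge a_-+\beta$. The bounds above give the following implications.

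| | $y\in\mathcal C^{\alpha-\beta}_{(1+\eta)p}$ | $y\notin\mathcal C_p^\alpha$ |
|---|---|---|
| $\alpha\le1/2$ | sparse | dense |
| $\alpha>1/2$ | dense | sparse |

For bins of $S$, it therefore suffices that sparse bins enter $S'$ and dense bins do not.

Moreover, if $y\in S$ is not undercounted, then
$$\mathbb E\theta_X(y)\le8w_y. \tag{B.1}$$
For $\alpha\le1/2$, this holds because $w_y\ge1/8$. For $\alpha>1/2$, Markov's inequality gives $\theta_x(y)\le\min\{1,q_x(y)/p\}$, and Lem. 1 applies.

### B.2 One state

In the next two lemmas we condition on the screening data.

**Lemma 2.** *There is an absolute constant $A\ge1$ such that, for every $y\in S$ and a fresh state $X$,*
$$\mathbb E[G_yH_y]=\mathbb E\psi(\theta_X(y)),\qquad\mathbb E[(G_yH_y)^2]\le A\,\mathbb EG_y .$$

*Proof.* A gate can first close only at an odd step $2j+1$. Counting paths with the Catalan numbers $\mathrm{Cat}_j\le4^j$ gives
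$$g_L(\theta)=1-\sum_{2j+1\le L}\mathrm{Cat}_j\,\theta^j(1-\theta)^{j+1}.$$
On $[3/4,1]$, the gambler's ruin formula gives $g_L\ge1-(1-\theta)/\theta\ge2/3$. On this interval $\theta(1-\theta)\le3/16$, so the first two derivatives of the $j$th summand are at most $C(j+1)^2(3/4)^j$ in absolute value. These bounds are summable. Hence $f_L\in C^2[0,1]$ and $|f_L|,|f_L''|\le B$ for a constant $B\ge1$ independent of $L$.

Fix the state, and write $\theta=\theta_x(y)$ and $f=f_{L_y}$. Let $\Delta_j$ be the bracket in the definition of $H_y$ when $J=j$. Taylor's theorem gives $|\Delta_j|\le B(\theta'-\theta'')^2/8$. The difference $\theta'-\theta''$ is a mean of $2^{j-1}$ independent centered variables in $[-1,1]$, so its fourth moment is at most $12\cdot4^{-j}$. Thus $\mathbb E\Delta_j^2\le B^24^{-j}$.

Let $\bar\theta_j$ be a mean of $2^j$ flags. Then $\mathbb E\Delta_j=\mathbb Ef(\bar\theta_j)-\mathbb Ef(\bar\theta_{j-1})$ and $\sum_j\mathbb E|\Delta_j|<\infty$. Telescoping gives
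$$\mathbb E[H_y\mid x]=\lim_j\mathbb Ef(\bar\theta_j)=f(\theta).$$
Also,
$$\mathbb E[H_y^2\mid x]\le2B^2+\sum_{j\ge1}3^jB^24^{-j}=5B^2=:A .$$
Given $x$, the variables $G_y$ and $H_y$ are independent, and $\mathbb E[G_y\mid x]=g_{L_y}(\theta)$. Both claims follow, since $g_Lf_L=\psi$. ∎

### B.3 One round

**Lemma 3.** *Let $y\in S$ not be undercounted. If $y$ is sparse, it passes a round with probability at least $3/4$. If $y$ is dense, it passes with probability at most $1/4$.*

*Proof.* The shortcuts in step 3 do not change which bins pass, so we may suppose that all the variables are generated. They are i.i.d. across the $k_1$ states.

*Sparse bins.* A gate that is still open after $\ell\ge1$ flags has $F_1=1$ and $\sum_{j=2}^\ell(2F_j-1)\ge-1$. For $\theta\le1/16$, the exponential Markov inequality with base $4$ gives
$$g_\ell(\theta)\le4\theta\Big(4\theta+\frac{1-\theta}4\Big)^{\ell-1}\le8\theta\,2^{-\ell}.$$
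By sparsity, $a_-\le a$ and (B.1),
$$\mathbb Eg_\ell(\theta_X(y))\le a+64w_y2^{-\ell}.$$
Since $8w_y/a\le2^{L_y}<16w_y/a$, we obtain $\mathbb EG_y\le9a$, and $\mathbb P(T_y>\ell)\le80w_y2^{-\ell}$ for $1\le\ell<L_y$. Summing over $\ell\ge\ell_0\ge1$ gives
$$\mathbb E(T_y-\ell_0)_+\le160w_y/M .$$
By Markov's inequality, each of (a), (b) and (c) fails with probability at most $1/16$. By Lem. 2, $G_yH_y$ has mean at most $a_-$ and variance at most $9Aa$. By Chebyshev's inequality, (d) fails with probability at most $36Aa/(k_1\beta^2)\le1/16$.

*Dense bins.* Now $\mathbb E[G_yH_y]\ge a_-+\beta$. If $\mathbb EG_y\le288a$, then (d) holds with probability at most $1152Aa/(k_1\beta^2)\le1/4$. Otherwise, (c) requires $\sum_iG_{iy}$ to be below half its mean. By Chebyshev's inequality this has probability at most $4/(288ak_1)\le1/4$, because $ak_1\ge1$. ∎

### B.4 Proof of Theorem 1

**Correctness.** Given the screening data, the rounds are independent. By Lem. 3 and Hoeffding's inequality, a bin of $S$ that is not undercounted is misclassified with probability at most $e^{-r/8}$. By Lem. 1, a bin outside $S$ can be misclassified only if it is undercounted.

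A given bin is therefore misclassified with probability at most $2e^{-r/8}$. Some bin is misclassified with probability at most $4Ke^{-r}+8Ke^{-r/8}\le12Ke^{-r/8}$. The stated choices of $r$ make these bounds at most $\delta$.

**Cost.** Since $1/(1-\alpha)\le a/\beta^2$, the number of states is $k_0+rk_1\le Cra/\beta^2$, and screening takes at most $Cra/(\beta^2p)$ rollouts.

In one round, (a) limits the correction blocks to $64k_1$. Every gate block after the first $\ell_0$ at its state uses one unit of some bin's budget in (b). These budgets sum to at most $2560k_1$, by Lem. 1. In addition, no gate reads more than $\lceil\log_2(8/a)\rceil$ blocks. A round therefore uses at most
$$k_1\Big(64+\min\big\{\ell_0+2560,\ \lceil\log_2(8/a)\rceil\big\}\Big)\le Ck_1\Lambda$$
blocks. Multiplying by $rb$ proves (5.1).

For the non-adaptive version, generate $\lceil\log_2(8/a)\rceil$ gate blocks at every state of a round in which (a) holds. The requests then depend only on the $J_i$, and the output is unchanged. ∎

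## C Lower Bound: Theorem 2

### C.1 The hard family

Set $d=\min\{\lfloor N/2\rfloor,\lfloor1/(4p)\rfloor\}$. Then $d\ge\min\{N,1/p\}/8$ and $1/d\ge4p$.

We use $\Gamma$ disjoint groups, each made of $d$ pairs of bins. A pair consists of a *target* and a *partner*, so there are $v=d\Gamma$ targets. The DPs are indexed by $\sigma\in\{0,1\}^v$, with one coordinate per target.

A state is generated as follows. It picks a group uniformly and gives mass $1/d$ to each pair in that group. Independently for each target $y$ of the group, the state is *exceptional for $y$* with probability $a_{\sigma_y}$, and *ordinary for $y$* otherwise. This type determines the mass of $y$, and the partner receives the rest of the pair's mass. The parameters are as follows.

| | $\alpha\le3/4$ | $\alpha>3/4$ |
|---|---|---|
| $\Gamma$ | $1$ | $\min\{\lfloor N/(2d)\rfloor,\lfloor1/(2\sqrt a)\rfloor\}$ |
| ordinary mass | $(1+\eta)p$ | $(1-\eta/2)p$ |
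| exceptional mass | $(1-\eta)p$ | $(1+\eta)p$ |
| $a_0$ | $\alpha-\beta$ | $\Gamma(a-\beta/2)$ |
| $a_1$ | $\alpha+\beta/2$ | $\Gamma(a+\beta)$ |

In the first column, $\sigma_y=0$ puts $y$ in $\mathcal C^{\alpha-\beta}_{(1+\eta)p}$, and $\sigma_y=1$ puts $y$ outside $\mathcal C_p^\alpha$. In the second column the roles are reversed. Thus $\hat{\mathcal C}$ determines a guess $\hat\sigma$ such that $\hat\sigma_y\ne\sigma_y$ exactly when $y$ is misclassified.

**Mixing weights.** In both columns,
$$a\Gamma\le a_1\le\min\{7/8,\,2\sqrt a\},\qquad a_1-a_0=\tfrac32\beta\Gamma .$$
In the first column, the upper bound uses $\beta\le1-\alpha$ and $\alpha\le3a$. In the second, it uses $a_1\le2a\Gamma\le\sqrt a<1/2$. Hence $\lambda=(a_1-a_0)/(1-a_0)$ satisfies
$$1-\lambda\ge\tfrac18,\qquad \lambda^2/a_1\le144\beta^2\Gamma/a. \tag{C.1}$$

**Masses.** Let $q^{\rm o},q^{\rm e}$ be the ordinary and exceptional masses on a pair. The ordinary mass is at least $p/2$ on the target and at least $2p$ on the partner. Also $|q^{\rm e}-q^{\rm o}|\le2\eta p$, and the target's mass never exceeds $2p$. Hence
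$$q^{\rm e}\le4q^{\rm o},\qquad\sum_{z\in\text{pair}}\frac{(q^{\rm e}(z)-q^{\rm o}(z))^2}{q^{\rm o}(z)}\le s:=10\eta^2p\le\tfrac52. \tag{C.2}$$

**Number of targets.** We have
$$v\ge\sqrt K/32. \tag{C.3}$$
In the first column, $1\le K\le4\min\{N,1/p\}\le32d$. In the second, if $\Gamma=\lfloor N/(2d)\rfloor$, then $v\ge N/4$. Otherwise $N\ge4d$, which forces $d=\lfloor1/(4p)\rfloor$. Then $v\ge1/(32p\sqrt a)$, while $K\le1/(ap)$.

### C.2 A stopped martingale bound

**Lemma 4.** *Let $(U_\ell)$ be a nonnegative martingale with $U_0=1$, $U_{\ell+1}\le4U_\ell$ and $\operatorname{Var}(U_{\ell+1}\mid\mathcal F_\ell)\le sU_\ell^2$. For every bounded stopping time $\tau$ and integer $L\ge1$,*
$$\mathbb E(U_{\tau\wedge L}-1)^2\le260\,e^{sL}s\,\mathbb E\tau .$$

*Proof.* Put $\tau'=\tau\wedge L$ and $\rho=\inf\{\ell:U_\ell\ge2\}$. Summing the conditional variances before time $\tau'\wedge\rho$ gives
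$$\mathbb P(\rho\le\tau')\le\mathbb E(U_{\tau'\wedge\rho}-1)^2\le4s\,\mathbb E\tau .$$
The process $(1+s)^{-\ell}U_\ell^2$ is a supermartingale, and $U_\rho\le8$. So $\mathbb E[U_{\tau'}^2\mid\mathcal F_\rho]\le64e^{sL}$ on $\{\rho\le\tau'\}$. Both $U_{\tau'}$ and $U_{\tau'\wedge\rho}$ have mean $1$, and therefore
$$\mathbb E(U_{\tau'}-1)^2=\mathbb E(U_{\tau'\wedge\rho}-1)^2+\mathbb E[U_{\tau'}^2-U_\rho^2;\ \rho\le\tau']\le(1+64e^{sL})\,4s\,\mathbb E\tau .\qquad∎$$

### C.3 Information from one state

Fix $\sigma$ and a state whose group is known. Let $(\mathcal F_\ell)$ be the filtration of its rollouts, and let $I$ be the set of targets in its group with $\sigma_y=0$. Thus $|I|\le d$. For $y\in I$, let $\sigma^y$ be $\sigma$ with coordinate $y$ changed to $1$.

Let $R_{y,\ell}$ be the product of $q^{\rm e}(z)/q^{\rm o}(z)$ over those of the first $\ell$ rollouts $z$ that land in the pair of $y$. Define
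$$U_{y,\ell}=\frac{R_{y,\ell}}{1-a_0+a_0R_{y,\ell}}.$$
The likelihood of the rollouts factorizes over pairs. Their likelihood ratio under $\sigma^y$ versus $\sigma$ is therefore
$$W_{y,\ell}=\frac{1-a_1+a_1R_{y,\ell}}{1-a_0+a_0R_{y,\ell}}=1-\lambda+\lambda U_{y,\ell}.$$
All expectations in this subsection are under $\sigma$.

**Lemma 5** (Information under a shared stopping rule). *For every bounded stopping time $\tau$,*
$$\sum_{y\in I}\mathbb E[-\log W_{y,\tau}]\le C\,\frac{v\beta^2}a\,\min\Big\{\mathbb P(\tau>0),\ \frac{\eta^2p\,\mathbb E\tau}\Lambda\Big\}.$$
*If $\tau$ is deterministic, $\Lambda$ may be replaced by $1+\log(1/a)$.*

*Proof.* **Step 1: the $U_y$ are orthogonal martingales.** Given $\mathcal F_\ell$, the state is exceptional for $y$ with probability $\omega=a_0U_{y,\ell}<1$. The next rollout equals a given bin $z$ of the pair of $y$ with probability $\bar q(z)=\omega q^{\rm e}(z)+(1-\omega)q^{\rm o}(z)$. In that case $U_y$ is multiplied by $q^{\rm e}(z)/\bar q(z)\le4$. A rollout outside the pair leaves $U_y$ unchanged.

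Both $q^{\rm e}$ and $\bar q$ give the pair mass $1/d$, so the multiplier has mean $1$. Since $\bar q\ge(1-\omega)q^{\rm o}$, (C.2) bounds its variance by
$$\sum_z\frac{(1-\omega)^2(q^{\rm e}(z)-q^{\rm o}(z))^2}{\bar q(z)}\le s .$$
Thus Lem. 4 applies to each $U_y$. A rollout changes at most one of these martingales, so they are orthogonal. With $V_\ell=\sum_{y\in I}U_{y,\ell}$, we get for every integer $L\ge1$
$$Q:=\mathbb E(V_{\tau\wedge L}-|I|)^2=\sum_{y\in I}\mathbb E(U_{y,\tau\wedge L}-1)^2\le260\,d\,e^{sL}s\,\mathbb E\tau. \tag{C.4}$$

**Step 2: two pointwise bounds.** For $u\ge0$, put $w=1-\lambda+\lambda u$ and $\Phi(u)=w-1-\log w$. Since $\mathbb EW_{y,\tau}=1$, we have $\mathbb E[-\log W_{y,\tau}]=\mathbb E\Phi(U_{y,\tau})$.

The inequality $\log w\ge1-1/w$ gives $\Phi(u)\le\lambda^2(u-1)^2/w$. By (C.1), $w\ge1/8$. Every value $u$ of $U_y$ satisfies $a_0u\le1$, so also $w\ge((1-\lambda)a_0+\lambda)u=a_1u$. Using $(u-1)^2\le1+u^2$ for the second bound, we obtain
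$$\Phi(u)\le8\lambda^2(u-1)^2,\qquad\Phi(u)\le\frac{\lambda^2}{a_1}(8+u). \tag{C.5}$$
Since $\Phi(1)=0$, the second bound and optional stopping give $\sum_y\mathbb E\Phi(U_{y,\tau})\le9d(\lambda^2/a_1)\mathbb P(\tau>0)$. Together with (C.1), this proves the first bound of the lemma.

**Step 3: short and long runs.** We always have $V_L\le2d+(V_L-|I|)^2/d$. Since $\{\tau>L\}\in\mathcal F_L$,
$$\mathbb E[V_\tau;\tau>L]=\mathbb E[V_L;\tau>L]\le2d\,\mathbb P(\tau>L)+Q/d. \tag{C.6}$$
Apply the first bound of (C.5) on $\{\tau\le L\}$ and the second on $\{\tau>L\}$. By (C.6), (C.4) and Markov's inequality,
$$
\begin{aligned}
\sum_{y\in I}\mathbb E\Phi(U_{y,\tau})&\le\frac{\lambda^2}{a_1}\Big[\Big(8a_1+\frac1d\Big)Q+10d\,\mathbb P(\tau>L)\Big]\\
&\le\frac{\lambda^2}{a_1}\,d\,s\,\mathbb E\tau\,\Big[260\Big(8a_1+\frac1d\Big)e^{sL}+\frac{10}{sL}\Big].
\end{aligned} \tag{C.7}
$$

**Step 4: choice of $L$.** From $a_1\le2\sqrt a$ and $d\ge D/8$, we get $8a_1+1/d\le24D^{-1/2}$. Take $L=\lceil\Lambda/(4s)\rceil$. Then $sL\ge\Lambda/4$, and $e^{sL}\le16D^{1/4}$ because $s\le5/2$. The last bracket of (C.7) is at most $CD^{-1/4}+40/\Lambda\le C'/\Lambda$. Now (C.1) gives the second bound of the lemma.

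If $\tau$ is deterministic, the left side of (C.6) equals $|I|\,\mathbb P(\tau>L)$. The term $1/d$ then disappears from (C.7), and Step 4 applies with $1/a$ in place of $D$. ∎

### C.4 Proof of Theorem 2

Let $k^*$ and $n^*$ be the estimator's largest expected numbers of states and rollouts over the hard family. Put
$$\mathcal I=\frac{\beta^2}a\min\Big\{k^*,\ \frac{\eta^2p\,n^*}\Lambda\Big\}.$$

**From one state to the whole transcript.** Generate in advance the estimator's random seed and, independently for each state $i=1,2,\dots$, its group, its types and an infinite stream of rollouts. Interrupt the estimator after $n_0$ requests, and let $\tau_i$ be the number of rollouts it has taken from state $i$.

Let $P_\sigma^{n_0}$ be the joint law of the seed, the groups of the first $n_0$ states, and the interrupted transcript. Each request is a function of the seed and the earlier outcomes. Hence, for $\sigma_y=0$,
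$$\frac{dP^{n_0}_{\sigma^y}}{dP^{n_0}_\sigma}=\prod_{i\le n_0}W^{(i)}_{y,\tau_i},$$
where a factor equals $1$ if $y$ is outside the group of state $i$.

Condition on the seed, the group of state $i$, and all other states with their streams. Stream $i$ then has the law studied in App. C.3. Moreover, $\tau_i$ is a bounded stopping time for this stream, because its first $\ell$ rollouts determine whether the $(\ell+1)$th is ever requested. For a non-adaptive estimator, $\tau_i$ is deterministic under this conditioning. Applying Lem. 5, averaging, and summing over $i$ gives
$$\sum_{y:\sigma_y=0}\mathrm{KL}\big(P_\sigma^{n_0}\,\|\,P_{\sigma^y}^{n_0}\big)\le Cv\,\mathcal I .$$

Call $(\sigma,y)$ an *edge* if $\sigma_y=0$. There are $v2^{v-1}$ edges. Assign to each edge an event $E_{\sigma,y}$ determined by the output. Let $u_0$ and $u_1$ be the averages over edges of $\mathbb P_\sigma(E_{\sigma,y})$ and $\mathbb P_{\sigma^y}(E_{\sigma,y})$, and let $\mathrm{kl}$ denote binary relative entropy.

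Apply the data processing inequality to the event that the estimator halts before the interruption and $E_{\sigma,y}$ occurs. Let $n_0\to\infty$, using lower semicontinuity of $\mathrm{kl}$. Averaging over edges, joint convexity gives
$$\mathrm{kl}(u_0,u_1)\le2C\,\mathcal I. \tag{C.8}$$

For $u_0\ge3/4$ and $u_1\le z\le1/2$, we also have
$$\mathrm{kl}(u_0,u_1)\ge\mathrm{kl}(3/4,z)\ge\tfrac16\log(1/z). \tag{C.9}$$
Indeed, the difference of the last two expressions decreases on $(0,1/2]$ and is positive at $1/2$.

**Binwise correctness.** Take $E_{\sigma,y}=\{\hat\sigma_y=0\}$. Then $u_0\ge3/4$ and $u_1\le\delta$. By (C.8) and (C.9), $\mathcal I\ge c\log(1/\delta)$.

**Simultaneous correctness.** Take $E_{\sigma,y}=\{\hat\sigma=\sigma\}$, so again $u_0\ge3/4$. Under a fixed $\sigma'$, the events that $\hat\sigma$ equals the different neighbors of $\sigma'$ are disjoint errors, with total probability at most $\delta$. Therefore
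$$u_1\le\frac{2^v\delta}{v2^{v-1}}=\frac{2\delta}v\le\frac12 .$$
Hence $\mathcal I\ge c\log\xi$, where $\xi=v/(2\delta)\ge2$. By (C.3),
$$K/\delta\le1024v^2/\delta=4096\,\delta\,\xi^2\le\xi^{12}.$$
Thus $\mathcal I\ge(c/12)\log(K/\delta)$.

In both cases, the definition of $\mathcal I$ gives the stated bounds on $k^*$ and $n^*$. For non-adaptive estimators, the last sentence of Lem. 5 replaces $\Lambda$ by $1+\log(1/a)$ throughout. ∎
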